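# Interaction-Free Exploration: Tight Regret Trade-offs for u-Adaptive Heavy-Tailed Quantum Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In heavy-tailed bandits [Bubeck et al., 2013], rewards have absolute moment of order $1+\epsilon$ at most $u$, where $\epsilon\in(0,1]$. A learner that does not know $u$ must keep pulling bad arms, in case one of them hides a rare large reward. This forces a trade-off between instance-dependent and worst-case regret. We determine the trade-off, up to factors independent of the known horizon $T$, when the arms are quantum reward oracles.

If one definite arm is queried per round, as in the usual quantum model, the best worst-case rate is $T^{\frac{1+\epsilon}{1+3\epsilon}}$. At $\epsilon=1$ this is $\sqrt T$, so the exponential quantum speed-up is lost. If arms may be queried in superposition, each charged in proportion to its squared amplitude, the rate is $T^{\frac1{1+2\epsilon}}$. In this second model, a strategy given only a lower bound on $\epsilon$ attains the minimax rate of a classical learner that knows $(\epsilon,u)$, and its regret on each instance is bounded in $T$. For bounded rewards of unknown range, the two models are exponentially far apart: $\Omega(T^{1/3})$ against $O(\ln^5T)$.

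## 1 Preliminaries

A learner faces $K\ge2$ arms for a known number $T\ge K$ of rounds. Arm $i$ is an unknown unitary $O_i$ on $\ell^2(\mathbb Q\times\mathbb N)$, whose first coordinate holds a reward and whose second is a work register. Measuring the reward in the state $O_i|0\rangle$ gives a sample $X\sim\nu_i$. We write $\underline\nu$ for an instance, $\mu_i$ for the mean of $\nu_i$, $\mu^*:=\max_i\mu_i$ and $\Delta_i:=\mu^*-\mu_i$. Let

$$\mathcal H_{\epsilon,u}:=\{\underline\nu:\ \mathbb E_{\nu_i}|X|^{1+\epsilon}\le u\ \ \forall i\in[K]\},\qquad \sigma:=u^{\frac1{1+\epsilon}},\qquad r:=\frac{\epsilon}{1+\epsilon}.$$

All gaps are at most $2\sigma$. Unless stated otherwise, $\epsilon\in(0,1]$. By $\epsilon=\infty$ we mean that rewards lie in $[-\sigma,\sigma]$, and then $r=1$.

**Definition 1.1** (Coherent and sequential strategies). The learner holds an arm register, a direction register $d\in\{-1,0,1\}$, a copy of $\ell^2(\mathbb Q\times\mathbb N)$ and private memory. Each round applies

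$$O:=\sum_{i,d}|i,d\rangle\langle i,d|\otimes O_i^{\,d}.$$

Between rounds, a *coherent* strategy may perform any instance-independent quantum operation. A *sequential* strategy must also measure the arm register before every round. Let $\pi_t(i)$ be the probability that a measurement of the arm register at round $t$ would return $i$. The regret is

$$R_T(\underline\nu):=\sum_i\Delta_iN_i,\qquad N_i:=\sum_{t\le T}\pi_t(i).$$

For sequential strategies this is the usual expected regret of quantum bandits [Wan et al., 2023]. Superposed arms are standard in quantum best-arm identification [Casalé et al., 2020, Wang et al., 2021]. Charging them by $\pi_t$ is our modeling choice. It is a gap-weighted form of the Las Vegas query complexity of Belovs and Yolcu [2023].

We measure adaptation with the two rates of Hadiji and Stoltz [2020].

**Definition 1.2** (Adaptive rates). A strategy that is not given $u$ has *distribution-free rate* $\Phi_{free}$ if $R_T(\underline\nu)\le\sigma\,\Phi_{free}(T)$ for all $u$ and all $\underline\nu\in\mathcal H_{\epsilon,u}$. It has *distribution-dependent rate* $\Phi_{dep}$ if $\limsup_T R_T(\underline\nu)/\Phi_{dep}(T)<\infty$ for each such instance.

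The classical trade-off between these rates is due to Genalti and Metelli [n.d.], and Genalti and Metelli [2026] match it up to logarithms. Do and Nguyen [2026] characterize the distributional assumptions under which known-parameter rates return. For quantum learners that know $(\epsilon,u)$, regret $\widetilde O(T^{\frac{1-\epsilon}{1+\epsilon}})$ is attainable, which is polylogarithmic at $\epsilon=1$ [Wan et al., 2023, Wu et al., 2023]. Lower bounds with known parameters appear in Liu et al. [2026] and in arXiv:2612.43546. We know of no earlier quantum regret trade-off for unknown $u$.

The last two rows below are the subject of this paper.

| Learner | Trade-off | Best $\Phi_{free}$ | At $\epsilon=1$ |
|---|---|---|---|
| Classical | $\Phi_{dep}\,\Phi_{free}^{1/r}=\Omega(T^{1/r})$ | $K^{\frac{\epsilon}{1+2\epsilon}}T^{\frac{1+\epsilon}{1+2\epsilon}}$ | $K^{1/3}T^{2/3}$ |
| Sequential | $\Phi_{dep}^2\,\Phi_{free}^{1/r}=\Omega(T^{1/r})$ | $K^{\frac{2\epsilon}{1+3\epsilon}}T^{\frac{1+\epsilon}{1+3\epsilon}}$ | $(KT)^{1/2}$ |
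| Coherent | $T\,\Phi_{dep}\,\Phi_{free}^{1/r}=\Omega(T^{1/r})$ | $K^{\frac{\epsilon}{1+2\epsilon}}T^{\frac{1}{1+2\epsilon}}$ | $(KT)^{1/3}$ |

Our worst-case rates are tight up to a factor $O(\ln K)$, with no logarithm of $T$. Informally, paying for $n$ pulls of a bad arm buys $n$ samples classically, $n^2$ sequentially and $nT$ coherently. The last gain comes from testing an arm while placing almost no weight on it. This is the interaction-free measurement of Elitzur and Vaidman [1993], which Lin and Lin [2016] used in query complexity.

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences.

## 2 Lower Bound

We combine the rare-reward alternative of Hadiji and Stoltz [2020] and Genalti and Metelli [n.d.] with the inner-product method of Ambainis [2002].

**Theorem 2.1** (Quantum trade-offs). Let $\epsilon\in(0,\infty]$, and let a strategy have distribution-free rate $\Phi=\Phi_{free}(T)$. For every $\underline\nu\in\mathcal H_{\epsilon,u}$ and every suboptimal arm $a$ with $\sigma\Phi\le\Delta_aT/64$,

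$$N_a\ge\frac1{32\,T}\Big(\frac{T}{24\,\Phi}\Big)^{1/r}.$$

If the strategy is sequential, then also

$$N_a\ge\frac1{200}\Big(\frac{T}{24\,\Phi}\Big)^{1/(2r)}.$$

In particular, the trade-offs in the table hold whenever $\Phi_{free}(T)=o(T)$.

*Proof.* Put $\beta:=(24\Phi/T)^{1/r}$. It is below $1$ because $\Delta_a\le2\sigma$. Choose a rational $x$ with $2\Delta_a\le\beta(x-\mu_a)\le3\Delta_a$, and a unit vector $\chi$ that has reward $x$ and is orthogonal to $O_a|0\rangle$.

Let $V$ be the plane rotation taking $O_a|0\rangle$ to $\sqrt{1-\beta}\,O_a|0\rangle+\sqrt\beta\,\chi$. Replace $O_a$ by $VO_a$, and mark the new instance with primes. Then

$$\nu_a'=(1-\beta)\nu_a+\beta\delta_x,\qquad \|O-O'\|\le\sqrt{2\beta},\qquad \sigma'\le2\sigma+3\Delta_a\beta^{-r}.$$

In the new instance, arm $a$ leads every other arm by at least $\Delta_a$. Definition 1.2 gives $\Delta_aN_a\le\sigma\Phi$ and $\Delta_a(T-N_a')\le\sigma'\Phi<\Delta_aT/4$. Hence

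$$N_a\le T/64,\qquad N_a'\ge3T/4.\tag{1}$$

Defer all measurements, so that the strategy applies fixed isometries between rounds. Let $\psi_t,\psi_t'$ be the states before round $t$, and let $P_a$ project on arm $a$. Since $O^{-1}O'-I=P_a(O^{-1}O'-I)P_a$, round $t$ changes $\langle\psi_t,\psi_t'\rangle$ by at most $\sqrt{2\beta}\,\|P_a\psi_t\|\|P_a\psi_t'\|$. Summing and using Cauchy–Schwarz,

$$\|\psi_t-\psi_t'\|^2\le2\sqrt{2\beta N_aN_a'}\qquad(t\le T+1).\tag{2}$$

By Minkowski's inequality and (1),

$$\max_t\|\psi_t-\psi'_t\|\ge\sqrt{N_a'/T}-\sqrt{N_a/T}\ge1/\sqrt2.$$

As $N_a'\le T$, inequality (2) yields $N_a\ge1/(32\beta T)$. This is the first claim.

For a sequential strategy, the number of pulls of $a$ is a classical random variable. Let $F$ be the event that it exceeds $16N_a$. Markov's inequality gives $\mathbb P(F)\le1/16$, and (1) gives $\mathbb P'(F)\ge2/3$.

Modify the strategy so that, when it is about to exceed $16N_a$ pulls of $a$, it raises a flag and plays another arm until the end. In both instances the modified strategy pulls $a$ at most $16N_a$ times, and the flag has the probability of $F$. Applying (2) to its final states,

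$$\tfrac14\le\Big(\sqrt{\mathbb P'(F)}-\sqrt{\mathbb P(F)}\Big)^2\le32N_a\sqrt{2\beta}.$$

This gives the second claim. ∎

**Corollary 2.2** (One budget constrains all moment orders). For every strategy and horizon there is $n\in[0,T/K]$ such that, simultaneously for all $\epsilon\in(0,\infty]$,

$$\Phi_{free}\ge c\big(Kn+T\min\{1,(nT)^{-r}\}\big).$$

For a sequential strategy, $nT$ may be replaced by $n^2$.

*Proof.* Take $\nu_1=\delta_1$ and $\nu_a=\delta_0$ for $a\ge2$, and set $n:=\frac12\min_{a\ge2}N_a$. Here $\sigma=\Delta_a=1$ for every $\epsilon$, so $\Phi_{free}\ge Kn$. Either $\Phi_{free}>T/64$, or Theorem 2.1 applies and gives the second term. ∎

Minimizing over $n$ gives the worst-case rates in the table as lower bounds. At $\epsilon=\infty$, it gives $\Phi_{free}\ge cK^{2/3}T^{1/3}$ for sequential strategies.

## 3 Upper Bound

A *sampler* is a unitary routine $A$ such that measuring $A|0\rangle$ gives an outcome $\omega$ with some law $P$. A *call* is one run of $A$ or $A^{-1}$. A procedure that uses at most $m$ rounds of one arm becomes a sampler with exactly $m$ rounds by deferring its measurements and padding with pulls into scratch registers.

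We use three facts from Brassard et al. [2002, Section 2 and Theorems 3, 11 and 12].

- **Amplification.** Given a set of good outcomes, write $A|0\rangle=\sin\theta\,|\mathrm{good}\rangle+\cos\theta\,|\mathrm{bad}\rangle$. Let $Q:=-AS_0A^{-1}S$, where $S$ and $S_0$ flip the signs of the good outcomes and of $|0\rangle$. Then
$$Q^kA|0\rangle=\sin((2k+1)\theta)\,|\mathrm{good}\rangle+\cos((2k+1)\theta)\,|\mathrm{bad}\rangle.\tag{3}$$
- **Search.** A *trial* prepares the state (3) with $2k+1$ calls and measures it. There is a randomized schedule of trials, independent of $\theta$, that finds a good outcome in at most $C/\sin\theta$ expected calls. That outcome has law $P(\cdot\mid\mathrm{good})$.
- **Estimation.** With $M$ controlled uses of a unitary $U$ on a state $\psi$, phase estimation returns a number $\hat z$. It can be coupled with $z$, drawn from the spectral measure of $U$ in $\psi$, so that $\mathbb P(|\hat z-z|>x/M)\le C/x$ for all $x\ge1$. Likewise, $O(M)$ calls give $\hat a\in[0,1]$ with $\mathbb P(|\hat a-\sin\theta|>x/M)\le C/x$.

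### 3.1 Maximum Finding and Mean Estimation

Give each outcome a score $f(\omega)$. The routine $\mathrm{Max}(y_0,L)$ starts from the record $y_0$. It repeatedly searches for a score above the current record and updates the record. It stops when the next trial would take it beyond $L$ calls. This is the algorithm of Dürr and Høyer [1996], in the general form of van Apeldoorn et al. [2020].

**Lemma 3.1** (Records).

(a) If $P(f\ge y)\ge\beta$, the final record is below $y$ with probability at most $C/(L\sqrt\beta)$.

(b) For any set $F$ of outcomes, some outcome in $F$ becomes a record with probability at most $L^2P(F)$.

*Proof.* For (a), remove the budget. While the record is below $y$, the good outcomes have mass at least $\beta$. Each update at least halves this mass with probability at least $1/2$. So at most two searches, in expectation, start with the mass in any given interval $(2^{-l-1},2^{-l}]$. The expected number of calls before reaching $y$ is therefore at most $\sum_{l:\,2^{-l}\ge\beta}C2^{l/2}\le C/\sqrt\beta$. Apply Markov's inequality.

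For (b), by (3) a trial returns a good outcome in $F$ with probability at most $(2k+1)^2P(F)$. The numbers $2k+1$ sum to at most $L$. ∎

We next build a mean estimator whose error has polynomial tails, which is what removes $\ln T$ from the regret. The unitary in Lemma 3.2 and the recentering are due to Kothari and O'Donnell [2023]. Truncating at a quantile found by quantum search, as in Lemma 3.3, is due to Hamoudi [2021].

**Lemma 3.2** (Clipped means). Let $Y$ be the reward of an arm clipped to a given interval $[-B,B]$ with $B>0$, and let $v^2:=\mathbb EY^2$. For each integer $m\ge1$, $O(m)$ rounds produce numbers $\hat\mu,s$ with the following property. For each $x\in\{1,2,4,\dots\}$, with probability at least $1-C/x$,

$$|\hat\mu-\mathbb EY|\le3x^2s/m\qquad\text{and}\qquad s\le v+2xB/m.$$

*Proof.* Declare a pull good with probability $Y^2/B^2$, so that $\sin\theta=v/B$. Obtain $\hat a$ with $M=m$, and put $s:=B(\hat a+1/m)$. With probability at least $1-C/x$,

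$$v\le xs,\qquad s\le v+2xB/m.\tag{4}$$

Let $J:=\lceil\log_2m\rceil$, $w_j:=4^js/m$ and $e_J:=0$. For $j=J,\dots,1$ we compute $e_{j-1}$ from $e_j$. With $\psi:=O_i|0\rangle$, set

$$Z:=\frac{Y-e_j}{100\cdot2^js},\qquad \eta:=\frac{2^j}{100\,m},\qquad U:=(2|\psi\rangle\langle\psi|-I)\,\frac{1+\mathrm iZ}{1-\mathrm iZ}.$$

A controlled use of $U$ takes two rounds. Run phase estimation on $\psi$, with accuracy $\eta/4$ and failure probability at most $1/8$, and form $50\cdot2^js\operatorname{Im}\hat z$. Take the median of $8j+1$ repetitions, clip it to $[-w_j,w_j]$, and add it to $e_j$ to get $e_{j-1}$. The output is $\hat\mu:=e_0$. All levels together use $O(\sum_j jm2^{-j})=O(m)$ rounds.

Suppose that $v\le2^js$ and $|e_j-\mathbb EY|\le w_j$. Then $b:=\mathbb EZ$ satisfies $|b|\le\eta$, and $\|Z\psi\|\le0.03$. For $\varphi:=(1-\mathrm iZ)\psi$, a direct computation gives $U\varphi=\varphi+2\mathrm ib\psi$. Thus

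$$\|(U-1-2\mathrm ib)\varphi\|=2|b|\,\|Z\psi\|.$$

Let $\Pi$ be the spectral projector of $U$ on $\{z:|z-1-2\mathrm ib|>\eta/4\}$. We get $\|\Pi\varphi\|\le8\|Z\psi\|$, and so $\|\Pi\psi\|^2\le81\|Z\psi\|^2<1/8$.

Each repetition therefore has $|\frac12\operatorname{Im}\hat z-b|\le\eta/4$ with probability at least $3/4$. In that case it estimates $\mathbb EY-e_j$ within $w_j/4=w_{j-1}$. By Hoeffding's inequality, $|e_{j-1}-\mathbb EY|\le w_{j-1}$ except with probability $2^{-j}$.

Now let $x=2^j$ and assume (4). If $j<J$, then $|\mathbb EY|\le v\le w_J$ starts the induction, and all levels above $j$ succeed except with probability $2^{-j}$. The remaining levels move the estimate by at most $2w_j$, so $|e_0-\mathbb EY|\le3w_j$. If $j\ge J$, the same bound follows from $|e_0|\le2w_j$ and $|\mathbb EY|\le xs\le w_j$. ∎

Fix a tuning parameter $q\ge2$, and let $\Lambda:=q+\ln K$.

**Lemma 3.3** (Parameter-free estimator). For each integer $m\ge1$ there is an $m$-round estimator, using neither $\epsilon$ nor $u$, such that for all $\epsilon\in(0,1]$ and $x\ge1$,

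$$\mathbb P(|\hat\mu_i-\mu_i|>xW_m)\le x^{-q}/K,\qquad W_m:=C\sigma(\Lambda/m)^{2r}.$$

*Proof.* Run $\mathrm{Max}(0,M)$ on a single pull with score $|X|$, and let $B$ be the final record. Apply Lemma 3.2 with this $B$ and parameter $M$, or output $0$ if $B=0$.

Let $x$ be a power of two. Apply Lemma 3.1(a) to the upper quantile of $|X|$ at level $\min\{1,x^2/M^2\}$, and combine Lemma 3.1(b) with Markov's inequality. With probability at least $1-C/x$,

$$\nu_i(|X|>B)\le x^2/M^2,\qquad B\le\sigma(xM^2)^{1-r}.$$

Hölder's inequality gives $|\mathbb EY-\mu_i|\le\sigma\,\nu_i(|X|>B)^r$, and $v^2\le uB^{1-\epsilon}$. So each of $|\mathbb EY-\mu_i|$, $v/M$ and $B/M^2$ is at most $x\sigma M^{-2r}$. By Lemma 3.2, the error is at most $10x^4\sigma M^{-2r}$ with probability at least $1-C/x$. Consequently, for all $z>0$, it exceeds $z\sigma M^{-2r}$ with probability at most $C_0z^{-1/4}$, where $C_0$ is absolute.

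For the median of $2l-1$ independent copies, this probability is at most $(4C_0z^{-1/4})^l$. Choose $z=(4eC_0)^4x$ for real $x\ge1$, together with $l=\lceil4\Lambda\rceil$ and $M=\lfloor m/(C\Lambda)\rfloor$. If $M=0$, output $0$, whose error is at most $\sigma\le W_m$. ∎

Fix an instance with a suboptimal arm, and let $\delta$ be its smallest positive gap. To an estimate $\hat\mu_i$ attach the error

$$\xi_i:=|\hat\mu_i-\mu_i|\,\mathbf 1\{|\hat\mu_i-\mu_i|>\delta/4\}.$$

If $\hat\mu_i\ge\hat\mu_j$, then $\Delta_i\le\Delta_j+\xi_i+\xi_j+\delta/2$. Since $\Delta_i$ is zero or at least $\delta$,

$$\hat\mu_i\ge\hat\mu_j\ \Longrightarrow\ \Delta_i\le2(\Delta_j+\xi_i+\xi_j).\tag{5}$$

Integrating the bound of Lemma 3.3 gives

$$E_m:=\int_0^\infty\min\Big\{1,\sum_i\mathbb P(\xi_i>y)\Big\}dy\ \le\ 2\min\big\{W_m,\ W_m^q(4/\delta)^{q-1}\big\}.\tag{6}$$

Below, $C_{\underline\nu}$ may depend on the instance, $\epsilon$ and $q$, but not on $T$ or the budget $n$.

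### 3.2 Regret Bounds

**Theorem 3.4** (Sequential strategies). For each integer $n\in[1,T/K]$ there is a sequential strategy, using neither $\epsilon$ nor $u$, such that for all $\epsilon\in(0,1]$ and $\underline\nu\in\mathcal H_{\epsilon,u}$,

$$R_T\le C\sigma\big(Kn+T(\Lambda/n)^{2r}\big),\qquad R_T\le n\sum_i\Delta_i+C_{\underline\nu}\,Tn^{-2rq}.$$

*Proof.* Estimate each arm with $n$ rounds and commit to the largest estimate. By (5), the chosen arm has gap at most $4\max_i\xi_i$. Hence $R_T\le n\sum_i\Delta_i+4TE_n$, and (6) gives both bounds. ∎

**Theorem 3.5** (Coherent strategies). For each real $n\in(0,T/K]$ there is a coherent strategy, using neither $\epsilon$ nor $u$, such that for all $\epsilon\in(0,1]$ and $\underline\nu\in\mathcal H_{\epsilon,u}$,

$$R_T\le C\sigma\Big(Kn+T\Big(\frac{\Lambda^2}{nT}\Big)^{r}\Big).$$

If moreover $n\ge1/K$ and $q\ge6/\epsilon$, then $R_T\le14\,n\sum_i\Delta_i+C_{\underline\nu}$.

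*Proof.* The strategy keeps an incumbent arm $a$, initially arm 1. Phase $k=0,1,\dots$ lasts $t=2^k$ rounds. With a large absolute constant $C_1$, set

$$g:=\max\{t^{-1/2},(t/T)^{1/2}\},\quad \alpha^2:=\min\Big\{\frac{ng}t,\frac1{2K}\Big\},\quad L:=\Big\lceil\frac{C_1}\alpha\Big\rceil,\quad m:=\Big\lfloor\frac t{L+1}\Big\rfloor.$$

If $m=0$, play $a$ throughout the phase. Otherwise, proceed as follows.

1. Estimate arm $a$ with $m$ rounds, obtaining $y_0$ with error $\xi_0$.
2. Define a sampler that first prepares an index register in the state $\sqrt{1-K\alpha^2}\,|0\rangle+\alpha\sum_{i=1}^K|i\rangle$. On index $i\ge1$ it runs the $m$-round estimator on arm $i$, and the score is the estimate. On index $0$ it pulls $a$ for $m$ rounds, and the score is $-\infty$.
3. Run $\mathrm{Max}(y_0,L)$ and play $a$ in the remaining rounds. The next incumbent $a'$ is the arm holding the final record, which is $a$ if $y_0$ was not beaten.

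*Regret within a phase.* Condition on the history before a trial. The querying part of the sampler uses the index register only as a control. So in each round of the trial, the index has the same law as in one of the states (3): the state just before the call for $A^{-1}$, and the state just after it for $A$.

Index $0$ is always bad, so $\cos^2\theta\ge1/2$. In each of these states a bad outcome $\omega$ therefore has probability at most $2P(\omega)$, and a good outcome has probability at most $L^2P(\omega)$.

Index $0$ contributes at most $\Delta_a$ to the regret of the round. The other bad outcomes contribute at most $2\alpha^2\sum_i\Delta_i$. A good outcome has score above $y_0$, so by (5) the good outcomes contribute at most

$$2(\Delta_a+\xi_0)+2\int_0^\infty\min\Big\{1,L^2\alpha^2\sum_i\mathbb P(\xi_i>y)\Big\}dy\ \le\ 2(\Delta_a+\xi_0)+CE_m.$$

Let $D_k:=\mathbb E\Delta_a$. Let $e_k:=\min\{\sigma,E_m\}$, with $e_k:=\sigma$ if $m=0$. We have $\mathbb E\xi_0\le E_m$, and no round costs more than $2\sigma$. The regret of phase $k$ is thus at most

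$$Ct(D_k+e_k)+2ng\sum_i\Delta_i.\tag{7}$$

*The next incumbent.* Let $\xi'$ be the error of the final record. By Lemma 3.1(b),

$$\mathbb P(\xi'>y)\le(1+L^2\alpha^2)\sum_i\mathbb P(\xi_i>y),$$

so $\mathbb E\xi'\le CE_m$.

By Markov's inequality, the estimate of an optimal arm is at least $y^*:=\mu^*-\delta/4-2E_m$ with probability at least $1/2$. Hence $P(f\ge y^*)\ge\alpha^2/2$. For $C_1$ large, Lemma 3.1(a) shows that the final record reaches $y^*$ with probability at least $7/8$, conditionally on $a$ and $y_0$.

When it does, $\Delta_{a'}\le\delta/2+2E_m+\xi'$, and so $\Delta_{a'}\le4E_m+2\xi'$. In every case, (5) gives $\Delta_{a'}\le2(\Delta_a+\xi_0+\xi')$. Together with $\Delta_{a'}\le2\sigma$, this yields

$$D_{k+1}\le D_k/4+Ce_k.$$

As $D_0\le2\sigma=2e_0$, it follows that $\sum_k2^kD_k\le C\sum_k2^ke_k$. The values of $g$ over all phases sum to less than $7$, so (7) gives

$$R_T\le14\,n\sum_i\Delta_i+C\sum_{k:\,2^k\le T}2^ke_k.\tag{8}$$

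*Distribution-free bound.* Phases with $\alpha^2=1/(2K)$ have $t\le2Kn$, and contribute at most $4\sigma Kn$ to the last sum in (8). In the other phases, (6) gives

$$e_k\le C\sigma\Big(\frac{\Lambda}{\alpha t}\Big)^{2r}=C\sigma\Big(\frac{\Lambda^2}{ngt}\Big)^r.$$

This also holds when $m=0$, because then $\alpha t\le C$. Using $g\ge(t/T)^{1/2}$,

$$te_k\le C\sigma T\Big(\frac{\Lambda^2}{nT}\Big)^r\Big(\frac tT\Big)^{1-3r/2}.$$

Since $1-3r/2\ge1/4$, the sum is geometric. With $\sum_i\Delta_i\le2K\sigma$, the first claim follows.

*Distribution-dependent bound.* If $n\ge1/K$, then $g\ge t^{-1/2}$ implies $(\alpha t)^2\ge\sqrt t/(2K)$. The second bound in (6) gives $e_k\le C_{\underline\nu}t^{-rq/2}$. If $q\ge6/\epsilon$, then $rq\ge3$, and the last sum in (8) is bounded uniformly in $T$. ∎

With $q=2$, Theorems 3.4 and 3.5 match Corollary 2.2 up to a factor $O(\ln K)$, for all $\epsilon\in(0,1]$ at once.

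They also attain the trade-offs in the table up to constants, for fixed $K$ and $\epsilon$. Take $n\asymp T^\gamma$ and $q$ large enough in terms of $\epsilon$ and $\gamma$. Then $\Phi_{dep}=T^\gamma$, and the trade-off is met for $0<\gamma\le\frac{1+\epsilon}{1+3\epsilon}$ in the sequential model and for $0\le\gamma\le\frac1{1+2\epsilon}$ in the coherent model. The endpoint $\gamma=0$ is of particular interest.

**Corollary 3.6** (Known-parameter rate with bounded regret). For each $\epsilon_0\in(0,1]$ there is a coherent strategy, depending only on $\epsilon_0$, $K$ and $T$, such that for all $\epsilon\in[\epsilon_0,1]$, all $u$ and all $\underline\nu\in\mathcal H_{\epsilon,u}$,

$$R_T(\underline\nu)\le C\,u^{\frac1{1+\epsilon}}\Big(K^{\frac\epsilon{1+\epsilon}}T^{\frac1{1+\epsilon}}+\epsilon_0^{-2}\Big)\qquad\text{and}\qquad\sup_TR_T(\underline\nu)<\infty.$$

*Proof.* Apply Theorem 3.5 with $q=6/\epsilon_0$ and $n=\min\{\Lambda^2,T\}/K$. Use $\Lambda^2\le C(\epsilon_0^{-2}+K)$ and $K\le T$. If $T<\Lambda^2$, use $R_T\le2\sigma T$ for the first bound. ∎

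## 4 Bounded Rewards

We turn to the unknown-range problem of Hadiji and Stoltz [2020]. Here the weight placed on an arm must shrink with the time needed to reject it. We arrange this with periodic sign flips, borrowing from dynamical decoupling [Viola and Lloyd, 1998] and variable-time amplification [Ambainis, 2012].

**Theorem 4.1** (Exponential separation). Let rewards lie in $[-\sigma,\sigma]$ with $\sigma$ unknown. Every sequential strategy has $\Phi_{free}(T)\ge cK^{2/3}T^{1/3}$. There is a coherent strategy with $\Phi_{free}(T)\le CK\ln^5T$.

*Proof.* The lower bound follows from Corollary 2.2. For the upper bound, assume $T\ge32$, put $\lambda:=\ln T$, and let $\sigma>0$ be the smallest valid bound on the rewards.

The strategy keeps an incumbent and a number $B\le\sigma$, initially $0$. It runs phases $h=2,4,8,\dots$, each padded with pulls of the incumbent so as to last at least $h$ rounds. Thus $h\le2T$. We show that phase $h$ lasts at most $CKh\lambda^3$ rounds and that each of them costs at most $C\sigma\lambda/h$. Summing over $O(\lambda)$ phases then proves the claim.

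Each guarantee on measured data below fails with conditional probability at most $T^{-4}$. At most $CT$ of them are invoked, so failures cost $O(\sigma)$ in total. We analyze each step given a history without failures.

*Range search.* Phase $h$ starts by examining each arm $i$. The sampler pulls $i$ with probability $1/h$, with score $|X|$. Otherwise it pulls the incumbent, with score $-\infty$. Run $\mathrm{Max}(hB,Ch)$ a total of $C\lambda$ times. If any score above $hB$ has been found once all arms are examined, replace $B$ by the largest one and end the phase. Also end the phase if $B=0$.

By Lemma 3.1(a), from then on $\nu_i(|X|>hB)\le1/h$ for all $i$. At the start of phase $h$ this holds for all earlier phases, and integrating the tail gives

$$\mathbb E_{\nu_i}|X|\le CB\lambda+2\sigma/h.$$

If $hB<\sigma$ at the start of the phase, all gaps are at most $C\sigma\lambda/h$. Every round, and the next incumbent, then satisfy the desired bound.

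Assume instead that $hB\ge\sigma$. The searches have no good outcome, so they put weight exactly $1/h$ on the examined branch. Each of their rounds costs at most $\Delta_{a_0}+2\sigma/h$, where $a_0$ is the incumbent at the start of the phase.

*Upper confidence bounds.* Clip rewards at $hB\in[\sigma,h\sigma]$, which leaves them unchanged. For $0\le l\le\log_2h$, apply Lemma 3.2 with $m=2^l$ and a large constant $x$. Let $U_l$ be the median of $C\lambda$ copies of $\hat\mu+3x^2s/m$. This takes $O(\lambda2^l)$ rounds. Since $v\le\sigma$ and $2^l\le h$, except with probability $T^{-4}$,

$$\mu_i\le U_l\le\mu_i+C_2\sigma h4^{-l}\qquad\text{for all }l,\tag{9}$$

where $C_2$ is absolute. At the top level the width is $w:=C_2\sigma/h$.

Set a threshold $y$ to the top-level bound of $a_0$. Each arm $i$ in turn now gets up to $C\lambda$ of the duels described next. At its first win it becomes the incumbent, and $y$ becomes its measured top-level bound.

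*A duel.* Let $V$ compute all the $U_l$ of arm $i$, unitarily and on separate registers. Let $\ell$ be the first level with $U_l<y$, or $\infty$ if there is none. Put $\Pi_l:=V^{-1}\mathbf 1\{\ell=l\}V$. Add a qubit with values $\mathrm{stay}$ and $\mathrm{try}$, and start from $|\mathrm{stay},0\rangle$. For $\tau=1,\dots,h$, do the following.

1. Rotate by the angle $1/h$ in the plane spanned by $|\mathrm{stay},0\rangle$ and $|\mathrm{try},0\rangle$.
2. On the $\mathrm{try}$ branch, flip the sign on the range of $\Pi_l$ for every $l$ such that $2^l$ divides $\tau$.

Step 2 computes and uncomputes only those levels. Meanwhile, the $\mathrm{stay}$ branch pulls the incumbent forward and then backward. Finally, apply $V$ on the $\mathrm{try}$ branch, with the $\mathrm{stay}$ branch again pulling the incumbent, and measure. Arm $i$ wins if the result is $\mathrm{try}$ with $\ell=\infty$.

Level $l$ is computed $O(h2^{-l})$ times, so a duel takes $O(h\lambda^2)$ rounds. This gives the stated phase length.

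After step $\tau$, the state has the form

$$b_\tau|\mathrm{stay},0\rangle+\sum_lc_{\tau,l}\,|\mathrm{try}\rangle\,\Pi_l|0\rangle.$$

The rotation adds the same number $\kappa_\tau$ to all the coefficients $c_{\tau-1,l}$, where

$$|\kappa_\tau|\le\frac1h,\qquad \Big|\kappa_\tau-b_{\tau-1}\sin\frac1h\Big|\le\frac1{2h^2},\qquad |b_\tau-b_{\tau-1}|\le\frac1h.$$

In particular $|c_{\tau,l}|\le1$. For finite $l$, the coefficient changes sign every $2^l$ steps. Summation by parts gives

$$|c_{\tau,l}|=\Big|\sum_{j\le\tau}(-1)^{\lfloor(j-1)/2^l\rfloor}\kappa_j\Big|\le\frac{2\cdot2^l}h+\frac1{2h}\le\frac{3\cdot2^l}h.\tag{10}$$

*Correctness of the duels.* As $|c_{\tau,\infty}|\le1$, a win with data violating (9) has probability at most $T^{-4}$. The threshold $y$ never decreases, so $y\ge\mu_{a_0}$, and the incumbent always has mean at least $y-w$.

If $\mu_i\ge y$, then $\mathbb P(\ell<\infty)\le T^{-4}$. Omitting all sign flips would then change the final state by at most $2hT^{-2}\le1/8$. Without them the $\mathrm{try}$ amplitude is $\sin1$, so arm $i$ wins each duel with probability at least $1/2$. It therefore wins one of its duels, except with probability $T^{-4}$.

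After the turn of an optimal arm we thus have $y\ge\mu^*$, and the phase ends with an incumbent of gap at most $w$. Combining this with the case $hB<\sigma$, every phase starts with $\Delta_{a_0}\le C\sigma\lambda/h$.

*Regret of a duel.* Let $D:=y-\mu_i$, so that $D\le C\sigma$. The incumbent has gap at most $\Delta_{a_0}+w$, and $\Delta_i\le\Delta_{a_0}+D$. If $D\le w$, each round costs at most $\Delta_{a_0}+w$.

If $D>w$, then (9) implies $4^\ell\le\max\{1,4C_2\sigma h/D\}$. By (10), the $\mathrm{try}$ branch has weight at most $C\sigma/(hD)+T^{-4}$. Each round therefore costs at most $\Delta_{a_0}+C\sigma/h\le C\sigma\lambda/h$, as required. ∎

With finite variance and unknown $u$, the best worst-case regret for fixed $K$ is of order $T^{2/3}$ for classical learners, $T^{1/2}$ for sequential ones and $T^{1/3}$ for coherent ones. No quantum strategy recovers the polylogarithmic regret available when $u$ is known. With bounded rewards of unknown range, coherent strategies recover it and sequential strategies cannot.

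## References

A. Ambainis. Quantum lower bounds by quantum arguments. *Journal of Computer and System Sciences*, 64(4):750–767, 2002.

A. Ambainis. Variable time amplitude amplification and quantum algorithms for linear algebra problems. In *STACS*, 2012.

J. van Apeldoorn, A. Gilyén, S. Gribling, and R. de Wolf. Quantum SDP-solvers: Better upper and lower bounds. *Quantum*, 4:230, 2020.

A. Belovs and D. Yolcu. One-way ticket to Las Vegas and the quantum adversary. *arXiv:2301.02003*, 2023.

G. Brassard, P. Høyer, M. Mosca, and A. Tapp. Quantum amplitude amplification and estimation. *Contemporary Mathematics*, 305:53–74, 2002.

S. Bubeck, N. Cesa-Bianchi, and G. Lugosi. Bandits with heavy tail. *IEEE Transactions on Information Theory*, 59(11):7711–7717, 2013.

B. Casalé, G. Di Molfetta, H. Kadri, and L. Ralaivola. Quantum bandits. *Quantum Machine Intelligence*, 2, 2020.

T. N. Do and H. D. Nguyen. Visible tails: Characterizing adaptation to unknown moments in heavy-tailed bandits. *arXiv:2611.12140*, 2026.

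C. Dürr and P. Høyer. A quantum algorithm for finding the minimum. *arXiv:quant-ph/9607014*, 1996.

A. C. Elitzur and L. Vaidman. Quantum mechanical interaction-free measurements. *Foundations of Physics*, 23:987–997, 1993.

G. Genalti and A. M. Metelli. A regret lower bound for u-adaptive heavy-tailed bandits. Technical note, Politecnico di Milano, n.d.

G. Genalti and A. M. Metelli. Parameter-free heavy-tailed bandits. *arXiv:2607.29460*, 2026.

H. Hadiji and G. Stoltz. Adaptation to the range in K-armed bandits. *arXiv:2006.03378*, 2020.

Y. Hamoudi. Quantum sub-Gaussian mean estimator. In *ESA*, 2021.

R. Kothari and R. O'Donnell. Mean estimation when you have the source code; or, quantum Monte Carlo methods. In *SODA*, 2023.

C. Y.-Y. Lin and H.-H. Lin. Upper bounds on quantum query complexity inspired by the Elitzur–Vaidman bomb tester. *Theory of Computing*, 12(18), 2016.

M. Liu, Z. Li, and J. C. S. Lui. Quantum multi-armed bandits and linear bandits: Lower bounds and algorithms. *arXiv:2608.14319*, 2026.

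Quantum heavy-tailed bandits: Improved dimension dependence and lower bounds. Preprint, *arXiv:2612.43546*.

L. Viola and S. Lloyd. Dynamical suppression of decoherence in two-state quantum systems. *Physical Review A*, 58:2733, 1998.

Z. Wan, Z. Zhang, T. Li, J. Zhang, and X. Sun. Quantum multi-armed bandits and stochastic linear bandits enjoy logarithmic regrets. In *AAAI*, 2023.

D. Wang, X. You, T. Li, and A. M. Childs. Quantum exploration algorithms for multi-armed bandits. In *AAAI*, 2021.

Y. Wu, C. Guan, V. Aggarwal, and D. Wang. Quantum heavy-tailed bandits. *arXiv:2301.09680*, 2023.
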